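# Panel Quantile GMM under Polynomial Mixing: The Sharp Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how serial dependence limits inference in panel quantile models with fixed effects and endogenous regressors. Galvao, Hounyo and Lin (2026) obtain a centered normal limit for the slope under geometric mixing and $n/T\to0$. We allow the $\beta$-mixing coefficients to decay like $j^{-b}$ for any $b>1$. For sufficiently smooth densities, we construct a GMM estimator that has the same limit whenever $n=o(T^{2b-1})$, and we prove that no estimator can relax this condition. The minimax rate for the slope is $(nT)^{-1/2}+T^{-b}$, and one estimator attains it over a range of unknown values of $b$. Regressors may be unbounded, and no joint density condition across dates is needed. We also give feasible standard errors and individual-specific weights that improve on the variance of two-step GMM.

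## 1 Introduction

Quantile regression (QR) with individual effects, introduced by Koenker (2004), measures distributional effects while holding unobserved heterogeneity fixed. Combined with the instrumental variables model of Chernozhukov and Hansen (2005), it also allows endogenous regressors. Each of the $n$ individual effects must be learned from $T$ serially dependent observations, so inference on the common slope requires a sufficiently long panel.

Several papers have weakened this requirement. Under geometric mixing and exogeneity, Kato, Galvao and Montes-Rojas (2012) assume $n^2(\log n)^3/T\to0$, and Galvao, Gu and Volgushev (2020) assume $n(\log T)^4/T\to0$. Galvao and Kato (2016) reach $n\asymp T$ by smoothing and bias correction. Our starting point is Theorem 4.1 of Galvao, Hounyo and Lin (2026), henceforth GHL. It covers endogeneity and over-identification, and gives a centered normal limit for smoothed profiled GMM under geometric mixing and $n/T\to0$.

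Two recent papers allow wider panels. Arellano, Higgins and Weidner (2026) develop jackknife corrections for $n=o(T^3)$ and also treat instruments, but assume independence over time. Chiang and Wu (2026) obtain the same range for exogenous QR under independence over time. They also allow polynomially decaying functional dependence, which is not nested with mixing, but then require $n/T$ to be bounded. These results leave open what serial dependence itself costs.

The present paper answers this question in three parts. First, we allow mixing coefficients of order $j^{-b}$, $b>1$, and construct an estimator with the linear representation of GHL. When the density has $r>2b-1$ derivatives, the representation holds for $n=o(T^{2b-1})$. For example, the four derivatives assumed by GHL and coefficients of order $j^{-2}$ allow $n=o(T^3)$.

Second, we show that $n=o(T^{2b-1})$ is necessary for every estimator, even with an exogenous regressor and infinitely differentiable densities. An individual who spends the whole sample in a temporary regime can look exactly like an individual with a different fixed effect. This leaves an error of order $T^{-b}$ that no number of individuals removes. The mechanism recalls the confounding of heterogeneity and state dependence (Heckman 1981); see Rosen (2012) for fixed-$T$ identification in quantile panels. To our knowledge, this threshold is new.

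Third, we provide standard errors, and we show that weighting each individual separately lowers the asymptotic variance. Fernández-Val and Lee (2013) use such weights for smooth moments.

The construction borrows several ideas. Multiplying estimates from independent subsamples to remove bias comes from work on higher-order influence functions and orthogonal moments (Robins et al. 2008; Bonhomme, Jochmans, Newey and Weidner 2026). Cross-fitting with gaps in time follows Semenova et al. (2023). We also use medians of block estimates (see Minsker 2015) and Le Cam's discretization (see van der Vaart 1998, Section 5.7). What we add is a bounded finite-difference moment whose errors from dependence and from truncation are both $O(T^{-b})$.

Sections 2 and 3 describe the model and the estimator. Section 4 contains the main results, Section 5 treats inference, and Section 6 concludes. Proofs are in the Appendix.

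As to notation, limits are taken as $n,T\to\infty$, and $\|\cdot\|$ is the Euclidean or operator norm. The constant $C$ may change between lines. It, and every $O(\cdot)$ term, is uniform over individuals.

## 2 Model and identification

Fix $\tau\in(0,1)$. We observe $w_{it}=(y_{it},x_{it},z_{it})$, with regressors $x_{it}\in\mathbb R^{d_\beta}$ and instruments $z_{it}\in\mathbb R^{d_z}$ of fixed dimension. Define
$$
A_i(\alpha,\beta)=E\big[1\{y_{it}-x_{it}'\beta\le\alpha\}-\tau\big],\qquad
H_i(\alpha,\beta)=E\big[z_{it}(1\{y_{it}-x_{it}'\beta\le\alpha\}-\tau)\big].
$$
As in GHL, the maintained restrictions are
$$
A_i(\alpha_{i0},\beta_0)=0,\qquad H_i(\alpha_{i0},\beta_0)=0,\qquad i=1,\dots,n. \tag{1}
$$

Let $u_{it}=y_{it}-\alpha_{i0}-x_{it}'\beta_0$ have conditional density $f_i(u\mid x,z)$. Put $f_{it}=f_i(0\mid x_{it},z_{it})$, $f_i=Ef_{it}$, and
$$
\delta_i=\frac{E[f_{it}z_{it}]}{f_i},\qquad
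D_i=E[f_{it}(z_{it}-\delta_i)x_{it}'],\qquad
\psi_{it}=(z_{it}-\delta_i)(1\{u_{it}\le0\}-\tau).
$$
Write $\bar\psi_i=T^{-1}\sum_t\psi_{it}$ and $\Omega_i=T\operatorname{Var}(\bar\psi_i)$. Averages over $i$ are denoted $\bar\psi$, $\bar D$ and $\bar\Omega$. The last two equal the matrices $D_n$ and $\Omega_n$ of GHL.

By continuity, $A_i(\cdot,\beta)$ has a root $\alpha_i(\beta)$. The slope is identified by the average $\bar m(\beta)$ of the profiled moments $m_i(\beta)=H_i(\alpha_i(\beta),\beta)$. If $\|z_{it}\|\le M$, monotonicity of the indicator gives
$$
\|H_i(\alpha,\beta)-H_i(\alpha',\beta)\|\le M\,|A_i(\alpha,\beta)-A_i(\alpha',\beta)|, \tag{2}
$$
so the choice of root is immaterial.

## 3 Estimation

The estimator uses a smoothness order $r\ge1$, a bandwidth $h\in(0,1-\tau)$ and a fixed integer $K$. Set $\rho=T^{-1/2}\log T$.

### 3.1 Preliminary profiled estimator

For a set $I$ of dates, let $\widehat A_{iI}$ and $\widehat H_{iI}$ be the sample analogues of $A_i$ and $H_i$ over $I$. Define
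$$
\widehat\alpha_{iI}(\beta;p)=\inf\{\alpha:\widehat A_{iI}(\alpha,\beta)\ge p\},\qquad
\check m_{iI}(\beta)=\widehat H_{iI}(\widehat\alpha_{iI}(\beta;0),\beta).
$$
Let $\check\beta$ minimize $\|n^{-1}\sum_i\check m_{iI}(\beta)\|$ over the parameter set $\mathcal B$, with $I=\{1,\dots,T\}$. The criterion takes finitely many values, so a minimizer exists. Let $\widetilde\beta$ be a point of $\rho\mathbb Z^{d_\beta}$ nearest to $\check\beta$.

### 3.2 A corrected moment

At $\beta_0$, the functions $H_i$ and $A_i$ vanish at the same value of $\alpha$. Their ratio is therefore smooth near that value, and its $r$th finite difference is small. Clearing denominators turns this difference into a sum of products, whose factors can be estimated from different periods.

Split the dates into $L=2(r+2K)$ consecutive blocks $I_1,\dots,I_L$ whose lengths differ by at most one. Read block indices modulo $L$. For each $\ell$, call $I_\ell,I_{\ell+2},\dots,I_{\ell+2r}$ the *moment blocks*. The other $2K-1$ blocks with the parity of $\ell$ are the *pilot blocks*.

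Fix $i$ and $\ell$. Let $a_0$ and $a_1$ be the medians of $\widehat\alpha_{iI}(\widetilde\beta;0)$ and $\widehat\alpha_{iI}(\widetilde\beta;h)$ over the pilot blocks, and let $a_j=a_0+j(a_1-a_0)$. Write $\widehat A_j$ and $\widehat H_j$ for the sample moments over $I_{\ell+2j}$, evaluated at $(a_j,\beta)$. Define
$$
U_{i\ell}(\beta)=\frac1{r!\,h^r}\sum_{j=0}^r(-1)^j\binom rj\,\widehat H_j\prod_{0\le k\le r,\ k\ne j}\widehat A_k. \tag{3}
$$
With $\Pi(v)=v/\max\{1,\|v\|\}$, the corrected moments are
$$
\widehat m_i(\beta)=\sum_{\ell=1}^L\frac{|I_\ell|}{T}\,\Pi(U_{i\ell}(\beta)),\qquad
\widehat m(\beta)=\frac1n\sum_{i=1}^n\widehat m_i(\beta). \tag{4}
$$

### 3.3 GMM estimator

Let $\widehat D$ have columns $\{\widehat m(\check\beta+\rho e_k/2)-\widehat m(\check\beta)\}/(\rho/2)$, where $e_k$ is the $k$th unit vector. For a weighting matrix $\widehat W$, put $\widehat\Gamma=(\widehat D'\widehat W\widehat D)^{-1}\widehat D'\widehat W$, or zero if the inverse does not exist. Iterate
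$$
\beta^{(0)}=\check\beta,\qquad \beta^{(k+1)}=\beta^{(k)}-\widehat\Gamma\,\widehat m(\beta^{(k)}).
$$
The estimator $\widehat\beta$ is the value after $\lceil\log(nT)\rceil+1$ steps. The points $a_j$ stay fixed throughout.

## 4 Asymptotic properties

### 4.1 Assumptions

The laws of the data may change with $(n,T)$, but the constants below may not. Conditions (B4) and (B5) need only hold for large $n$.

- **(B1)** The processes $\{w_{it}:t\in\mathbb Z\}$ are independent across $i$ and strictly stationary. Their $\beta$-mixing coefficients at lag $j$ are at most $Bj^{-b}$, where $b>1$.
- **(B2)** $\|z_{it}\|\le M$ almost surely, $E\|x_{it}\|^2\le M$, and $\beta_0$ lies in the compact set $\mathcal B$.
- **(B3)** The density $f_i(\cdot\mid x,z)$ has $r$ continuous derivatives. It and these derivatives are bounded by $M$, and $f_i\ge1/M$.
- **(B4)** For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\|\bar m(\beta)\|\ge c_\varepsilon$ whenever $\beta\in\mathcal B$ and $\|\beta-\beta_0\|\ge\varepsilon$.
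- **(B5)** The eigenvalues of $\bar D'\bar D$ and $\bar\Omega$ are at least $1/M$.
- **(B6)** $h\asymp T^{-c}$ with $1/4\le c<1/2$, and $K>1/(1-2c)$. Also $\widehat W-W\to_p0$, where $W$ is nonrandom and symmetric, with positive eigenvalues bounded away from zero and infinity.

The assumptions of GHL imply (B1)–(B5), with $r\ge4$ and every $b$. We drop their geometric mixing rate and their bound on the regressors. We also drop their two-date anti-concentration condition in (A6) and their long-run bias bound in (A10). Lagged outcomes may appear among the regressors.

### 4.2 Linearization and limiting distribution

The first two results locate the preliminary estimator and linearize the corrected moment. Neither restricts the relative size of $n$ and $T$. Let $\mathcal N=\{\beta:\|\beta-\beta_0\|\le\rho\}$.

**Proposition 4.1 (Preliminary rate).** *Under (1) and (B1)–(B5), $\|\check\beta-\beta_0\|=O_p(\sqrt{\log T/T})$.*

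**Proposition 4.2 (Linearization).** *Under (1) and (B1)–(B6), with probability approaching one,*
$$
\|\widehat m(\beta)-\bar\psi-\bar D(\beta-\beta_0)\|\le\Lambda\|\beta-\beta_0\|+\Xi\qquad\text{for all }\beta\in\mathcal N,
$$
*where $\Lambda=o_p(1)$ and $\Xi=O_p(T^{-b}+h^{r+1})+o_p((nT)^{-1/2})$.*

Put $\Gamma=(\bar D'W\bar D)^{-1}\bar D'W$ and $\Sigma=\Gamma\bar\Omega\Gamma'$.

**Theorem 4.1 (Asymptotic normality).** *Let (1) and (B1)–(B6) hold.*

*(i) Along every sequence $n,T\to\infty$,*
$$
\widehat\beta-\beta_0=-\Gamma\bar\psi+O_p(T^{-b}+h^{r+1})+o_p((nT)^{-1/2}).
$$

*(ii) If $n=o(T^{2b-1})$ and $nTh^{2r+2}\to0$, then*
$$
\sqrt{nT}(\widehat\beta-\beta_0)=-\Gamma\frac1{\sqrt{nT}}\sum_{i=1}^n\sum_{t=1}^T\psi_{it}+o_p(1),
$$
*and*
$$
\sqrt{nT}\,\Sigma^{-1/2}(\widehat\beta-\beta_0)\to_dN(0,I). \tag{5}
$$

**Remark 4.1.** When $\bar D$, $\bar\Omega$ and $W$ converge, part (ii) gives the representation and limit in Theorem 4.1 of GHL. By taking $c$ close to $1/2$, it covers $n=O(T^a)$ for every $a<\min\{r,2b-1\}$. Under the assumptions of GHL on the data, this includes every $a<4$. With $r=2$ and any $b>1$, it already includes $n=O(T)$.

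### 4.3 Necessity of the growth condition

Let $\mathcal P$ be the class of data-generating processes with $d_\beta=d_z=1$ that satisfy (1) and (B1)–(B5) at every sample size, with given constants and $\mathcal B=[-1/2,1/2]$. A member of $\mathcal P$ specifies one stationary law for each $i\ge1$.

**Theorem 4.2 (Impossibility).** *Fix $\tau\in(0,1)$, $b>1$ and $r\ge1$. The constants defining $\mathcal P$ can be chosen so that the following hold.*

*(i) For every $n\ge1$, every $T\ge100$ and every estimator $\beta^\dagger$,*
$$
\sup_{P\in\mathcal P}P\Big(|\beta^\dagger-\beta_0|\ge\tfrac12\max\{T^{-b},(nT)^{-1/2}\}\Big)\ge\tfrac14 .
$$

*(ii) Let $T=T_n\to\infty$ and $\limsup n/T^{2b-1}>0$. For every sequence of estimators $\beta^\dagger$, there is a single $P\in\mathcal P$ under which (5) fails for $\beta^\dagger$. If the upper limit is infinite, there is one under which $\sqrt{nT}(\beta^\dagger-\beta_0)$ is not bounded in probability.*

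*The processes can be chosen with $z_{it}=x_{it}$ i.i.d. and bounded, with infinitely differentiable conditional densities, and with $P(u_{it}\le0\mid x_{is},\,s\in\mathbb Z)=\tau$.*

Part (ii) uses laws that do not change with the sample size, as in GHL. If $r>2b-1$, we may choose $c\ge b/(r+1)$ in (B6), which makes $h^{r+1}=O(T^{-b})$. Theorem 4.1 holds along arbitrary sequences of laws, and hence uniformly. The two theorems therefore give the following.

**Corollary 4.1.** *If $r>2b-1$, the minimax rate in probability over $\mathcal P$ is $(nT)^{-1/2}+T^{-b}$. An estimator satisfying (5) throughout $\mathcal P$ exists if and only if $n=o(T^{2b-1})$.*

**Remark 4.2.** The estimator does not use $b$. For given $r$ and $c$, it attains the optimal rate simultaneously for all $b\in(1,c(r+1)]$. When $r\le2b-1$, we do not claim that Theorem 4.1 is optimal.

## 5 Practical inference

Clustering by individual, as in Arellano (1987), avoids a truncation lag. Let
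$$
\widehat\Omega=\frac Tn\sum_{i=1}^n\widehat m_i(\widehat\beta)\widehat m_i(\widehat\beta)',\qquad
\widehat\Sigma=\widehat\Gamma\widehat\Omega\widehat\Gamma'.
$$

**Theorem 5.1 (Covariance estimation).** *Under the conditions of Theorem 4.1(ii), $\widehat\Omega-\bar\Omega\to_p0$ and $\widehat\Sigma-\Sigma\to_p0$. Hence (5) holds with $\widehat\Sigma$ in place of $\Sigma$.*

A second run with $\widehat W=\widehat\Omega^{-1}$ attains the two-step variance $(\bar D'\bar\Omega^{-1}\bar D)^{-1}$ of GHL. Because (1) holds for each individual, this can be improved. Put $Q_i=D_i'\Omega_i^{-1}$, $Q=\bar D'\bar\Omega^{-1}$ and $\mathcal J=n^{-1}\sum_iQ_iD_i$. Expanding the right side verifies that
$$
\mathcal J-\bar D'\bar\Omega^{-1}\bar D=\frac1n\sum_{i=1}^n(Q_i-Q)\Omega_i(Q_i-Q)'. \tag{6}
$$
This matrix is positive semidefinite, and it vanishes only if all the $Q_i$ coincide.

Suppose a bound $\|Q_i\|\le M_Q$ is known. For each $(i,\ell)$, take one pilot block $I$. Let $\widehat D_{i\ell}$ have columns $\{\check m_{iI}(\widetilde\beta+he_k)-\check m_{iI}(\widetilde\beta)\}/h$, and set
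$$
\widehat\psi_{it}=\big(z_{it}-h^{-1}\widehat H_{iI}(a_1,\widetilde\beta)\big)\big(1\{y_{it}-x_{it}'\widetilde\beta\le a_0\}-\tau\big),\qquad
\widehat\Omega_{i\ell}=\frac1{|I|}\sum_{\substack{s,t\in I\\|s-t|\le\log T}}\widehat\psi_{is}\widehat\psi_{it}'.
$$
Let $\widehat Q_{i\ell}=\widehat D_{i\ell}'\widehat\Omega_{i\ell}^{-1}$, replaced by zero if it is undefined or has norm above $2M_Q$. Define $\widehat\beta^*$ as in Section 3.3 with identity weighting, after replacing $\Pi(U_{i\ell})$ in (4) by $\widehat Q_{i\ell}\Pi(U_{i\ell})$.

**Theorem 5.2 (Individual weights).** *Suppose that the conditions of Theorem 4.1(ii) hold and that the eigenvalues of every $\Omega_i$ are at least $1/M$. Then $\sqrt{nT}\,\mathcal J^{1/2}(\widehat\beta^*-\beta_0)\to_dN(0,I)$.*

## 6 Concluding remarks

With smooth densities, the mixing rate determines how wide a quantile panel may be. Standard inference is possible exactly when $T^{-b}$, the order of the mixing bound at lag $T$, is negligible relative to $(nT)^{-1/2}$.

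The positive results concern a new estimator, and they are asymptotic. The estimator uses many time blocks, and its performance in short panels has not been examined here. It also remains open whether a sequential quantile restriction, which the processes behind the $T^{-b}$ bound are not required to satisfy, permits faster growth of $n$.

## Appendix A: Proofs

### A.1 Auxiliary results

Except in Section A.5, $T$ is taken sufficiently large. The symbol $\eta$ denotes a positive constant that may decrease between lines. Put
$$
\epsilon=T^{-1/2+1/(2K)},\qquad \lambda=\epsilon/h.
$$
By (B6), $K\ge3$ and
$$
h^2=O(T^{-1/2}),\qquad \rho=o(\epsilon),\qquad \lambda=O(T^{-\eta}),\qquad \epsilon^2\le T^{-2/3}. \tag{A.1}
$$

Let $G_i=H_i-\delta_iA_i$, $d=\alpha-\alpha_{i0}$ and $\Delta=\beta-\beta_0$. By (B2) and (B3), $A_i$ and $H_i$ have bounded first and second derivatives. The definition of $\delta_i$ gives $\partial_\alpha G_i(\alpha_{i0},\beta_0)=0$. Thus
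$$
A_i=f_id+O(d^2+\|\Delta\|),\quad G_i=D_i\Delta+O(d^2+\|\Delta\|^2),\quad \partial_{\beta'}G_i=D_i+O(|d|+\|\Delta\|). \tag{A.2}
$$

We use three standard facts.

- **(F1)** If $k$ intervals are separated by at least $q$ dates, their joint law is within total variation distance $(k-1)Bq^{-b}$ of the product of their laws (Yu 1994).
- **(F2)** Variables bounded by one that depend on dates at least $j$ apart, one on the past and one on the future, have covariance at most $4Bj^{-b}$ in absolute value.
- **(F3)** Let $S$ be a sum of independent centered variables bounded by $q$, with $\operatorname{Var}S\le v$. Then $P(|S|>s)$ is at most $2\{ev/(qs)\}^{s/q}$ and at most $2\exp\{-s^2/(2v+qs)\}$. These follow from the inequalities of Bennett and Bernstein (Boucheron, Lugosi and Massart 2013, Chapter 2).

For an interval $I$ of $N\asymp T$ dates, write $\nu g=N^{-1}\sum_{t\in I}\{g(w_{it})-Eg(w_{it})\}$. The next lemma is a variant of the inequalities in Rio (2017, Chapter 6).

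**Lemma A.1.** *Consider functions $g$ bounded by a fixed constant.*

*(a) For fixed $p\ge2b$, $E|\nu g|^p\le CT^{-b}$.*

*(b) Let $\mathcal F$ contain at most $T^{C}$ such functions. Suppose $\operatorname{Var}(\sum_{t=1}^qg(w_{it}))\le\sigma^2q$ for all $q$ and all $g\in\mathcal F$, where $\sigma\ge T^{-1/4}$. Then*
$$
E\max_{g\in\mathcal F}|\nu g|^2\le C\sigma^2\frac{\log T}{T}+CT^{-1-\eta}.
$$

*Proof.* Rescale so that $|g-Eg|\le1$. Cut $I$ into pieces of length $q$, the last possibly shorter. If $|\nu g|>x$, the centered sum over the odd pieces or over the even pieces exceeds $Nx/2$ in absolute value. By (F1), treating the pieces within either group as independent changes the probability of any event by at most $CNq^{-1-b}$.

For (a), take $q=\lfloor Nx/(4b)\rfloor$ for $x\in[N^{-1/2},1]$. By (F2), we may take $v=CN$. The first bound in (F3) gives
$$
P(|\nu g|>x)\le C(Nx^2)^{-2b}+CN^{-b}x^{-1-b}.
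$$
Integrate against $2bx^{2b-1}dx$. Each term contributes $O(N^{-b})$, the second because $b>1$. The range $x<N^{-1/2}$ contributes at most $N^{-b}$. Larger $p$ follow by boundedness.

For (b), let $x_0=C_1\sigma\sqrt{\log T/N}$, and take $q=\lfloor Nx/(C_1\log T)\rfloor$ for $x\in[x_0,1]$. For large $C_1$, the second bound in (F3) and a union bound under the product law give
$$
P\big(\max_{\mathcal F}|\nu g|>x\big)\le CT^{-2}+C(\log T)^{1+b}T^{-b}x^{-1-b}.
$$
The second moment is therefore at most $x_0^2+CT^{-2}+C(\log T)^{1+b}T^{-b}x_0^{1-b}$. Since $x_0\ge T^{-3/4}$, we have $T^{-b}x_0^{1-b}\le T^{-1-(b-1)/4}$. ∎

Let $\nu(\alpha,\beta)$ stack $\widehat A_{iI}-A_i$ and $\widehat H_{iI}-H_i$, and let $\mathcal B^+$ be the closed unit neighborhood of $\mathcal B$. Define
$$
\zeta_I=\sup_{\alpha\in\mathbb R,\ \beta\in\mathcal B^+}\|\nu(\alpha,\beta)\|,\qquad
\omega_I=\sup_{|d|\le\epsilon,\ \|\Delta\|\le\epsilon}\|\nu(\alpha,\beta)-\nu(\alpha_{i0},\beta_0)\|.
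$$

**Lemma A.2.** *$E\zeta_I^2\le C\log T/T$ and $E\omega_I^2\le CT^{-1-\eta}$.*

*Proof.* Cover $\mathcal B^+$ by $O(T^{d_\beta})$ balls of radius $1/T$. For a center $\beta^\circ$, let $\xi_k$ be the $k/T$ quantile of $y-x'\beta^\circ$, with $\xi_0=-\infty$ and $\xi_T=\infty$. For $\beta$ in that ball and $\alpha\in[\xi_k,\xi_{k+1}]$, the indicator $1\{y-x'\beta\le\alpha\}$ lies between
$$
l^-=1\{y-x'\beta^\circ\le\xi_k-\|x\|/T\}\quad\text{and}\quad l^+=1\{y-x'\beta^\circ\le\xi_{k+1}+\|x\|/T\}.
$$
By (B2) and (B3), $E(l^+-l^-)\le C/T$. Replacing the indicator by $l^-$ thus changes $\nu(\alpha,\beta)$ by at most $C|\nu(l^+-l^-)|+C/T$.

Let $\tilde z$ range over the coordinates of $(1,z')'$. The first claim follows from Lemma A.1(b), with constant $\sigma$, applied to the functions $l^+-l^-$ and $\tilde z(l^--\tau)$.

For the second, keep only the brackets needed for $|d|,\|\Delta\|\le\epsilon$, and use $l^+-l^-$ and $\tilde z(l^--1\{u\le0\})$. These satisfy $E|g|\le C\epsilon$, so their autocovariances are at most $C\min\{\epsilon,j^{-b}\}$ in absolute value. Summing over $j$ shows that Lemma A.1(b) applies with $\sigma^2=C\epsilon^{1-1/b}\ge T^{-1/2}$. ∎

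### A.2 Proof of Proposition 4.1

At $\widehat\alpha=\widehat\alpha_{iI}(\beta;0)$, the function $\widehat A_{iI}(\cdot,\beta)$ is nonnegative and its left limit is nonpositive. Since $A_i$ is continuous, $|A_i(\widehat\alpha,\beta)|\le\zeta_I$. By (2),
$$
\sup_{\beta\in\mathcal B^+}\|\check m_{iI}(\beta)-m_i(\beta)\|\le(1+M)\zeta_I. \tag{A.3}
$$
Average over $i$ and apply Lemma A.2. As $\bar m(\beta_0)=0$, the minimizing property gives $\|\bar m(\check\beta)\|=O_p(\sqrt{\log T/T})$. Condition (B4) yields consistency.

For small $\Delta$, (A.2) shows that $A_i(\cdot,\beta)$ has a root within $C\|\Delta\|$ of $\alpha_{i0}$. At that root $H_i=G_i$, so
$$
m_i(\beta)=D_i\Delta+O(\|\Delta\|^2). \tag{A.4}
$$
By (B5), $\|\Delta\|\le C\|\bar m(\beta)\|$ near $\beta_0$, which gives the rate. ∎

### A.3 Proof of Proposition 4.2

By Proposition 4.1, with probability approaching one $\widetilde\beta$ is one of the at most $3^{d_\beta}$ grid points within sup-distance $\rho$ of $\beta_0$. It suffices to prove our stochastic bounds at each of these points. Here and in Sections A.6 and A.7, we therefore treat $\widetilde\beta$ as nonrandom. The $U_{i\ell}$ are then independent across $i$.

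Let $\bar\psi_{i\ell}$ be the mean of $\psi_{it}$ over $I_\ell$, and put
$$
R_{i\ell}(\beta)=\Pi(U_{i\ell}(\beta))-\bar\psi_{i\ell}-D_i\Delta,\qquad
\bar R_{i\ell}=\sup_{\beta\in\mathcal N}\|R_{i\ell}(\beta)\|.
$$
Let $\chi_{i\ell}$ be any function of the pilot blocks of $(i,\ell)$ with $|\chi_{i\ell}|\le1$.

**Lemma A.3.** *We have $E\bar R_{i\ell}^2\le CT^{-1-\eta}$ and, for $\beta\in\mathcal N$,*
$$
\|E[\chi_{i\ell}R_{i\ell}(\beta)]\|\le C(T^{-b}+h^{r+1}+\lambda\|\Delta\|).
$$

*Proof.* The remainder is bounded, and the blocks it uses are separated by at least $\lfloor T/L\rfloor$ dates. By (F1), making them independent changes both expectations by $O(T^{-b})$. Since $b>1$, we may work under the product law. We abbreviate $U_{i\ell}$ to $U$.

**Pilot points.** For $p\in\{0,h\}$, (A.1) and (A.2) give
$$
A_i(\alpha_{i0}+p/f_i\pm\epsilon,\widetilde\beta)=p\pm f_i\epsilon+o(\epsilon).
$$
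Hence $\widehat\alpha_{iI}(\widetilde\beta;p)$ is within $\epsilon$ of $\alpha_{i0}+p/f_i$ unless $|\widehat A_{iI}-A_i|\ge f_i\epsilon/2$ at one of these two points. By Lemma A.1(a), that has probability at most $CT^{-b}\epsilon^{-2b}=CT^{-b/K}$.

The median misses the interval only if at least $K$ of the independent pilot estimates do. Outside an event of probability $O(T^{-b})$, therefore,
$$
|a_0-\alpha_{i0}|\le\epsilon,\qquad a_j=\alpha_{i0}+jh/f_i+O(\epsilon),\quad j\le r. \tag{A.5}
$$
The exceptional event contributes $O(T^{-b})$ to both expectations. From now on, condition on pilot blocks satisfying (A.5). By (A.2), uniformly on $\mathcal N$,
$$
A_i(a_j,\beta)=jh+O(\epsilon),\quad G_i(a_j,\beta)=O(\rho),\quad \partial_{\beta'}G_i(a_j,\beta)=D_i+O(h). \tag{A.6}
$$

**Truncation.** Take $p=b/c>2b$ and fix $\beta\in\mathcal N$. Each factor $\widehat A_j$ or $\widehat H_j$ has mean $O(h)$. By Lemma A.1(a), its centered $L^p$ norm is $O(T^{-b/p})=O(h)$. Each product in (3) has $r+1$ independent factors, so $U$ has $L^p$ norm $O(h)$. Consequently,
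$$
E\|U-\Pi(U)\|\le E\|U\|^p\le Ch^p\le CT^{-b}. \tag{A.7}
$$

**Mean at the true slope.** By independence, $\bar U(\beta)=EU(\beta)$ is (3) with population moments in place of sample moments. By (1),
$$
A_i(\alpha,\beta_0)=d\int_0^1\partial_\alpha A_i(\alpha_{i0}+sd,\beta_0)\,ds,
$$
and likewise for $H_i$. Both integrals have $r$ bounded derivatives in $\alpha$. The one for $A_i$ is at least $1/(2M)$ on a neighborhood of $\alpha_{i0}$ of fixed radius. On that neighborhood $H_i(\cdot,\beta_0)=\varphi\,A_i(\cdot,\beta_0)$, where $\varphi$ has $r$ bounded derivatives. Thus
$$
\bar U(\beta_0)=\frac{\prod_{k=0}^rA_i(a_k,\beta_0)}{r!\,h^r}\sum_{j=0}^r(-1)^j\binom rj\varphi(a_j)=O(h^{r+1}). \tag{A.8}
$$
Indeed, the product is $O(h^{r+1})$. The sum is an $r$th difference with step $O(h)$, so it is $O(h^r)$.

**Derivative of the mean.** Since $\sum_j(-1)^j\binom rj=0$, we may replace $\widehat H_j$ in (3) by $\widehat G_j=\widehat H_j-\delta_i\widehat A_j$. Then
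$$
U=\sum_{j=0}^r\widehat\pi_j\widehat G_j,\qquad
\widehat\pi_j=\frac{(-1)^j}{r!}\binom rj\prod_{k\ne j}\frac{\widehat A_k}{h}.
$$
Let $\pi_j$ be the population version of $\widehat\pi_j$. By (A.6), $\pi_j=1\{j=0\}+O(\lambda)$ and $\partial_\beta\pi_j=O(1/h)$. Hence, on $\mathcal N$,
$$
\partial_{\beta'}\bar U=D_i+O(h+\lambda+\rho/h)=D_i+O(\lambda).
$$
Together with (A.7), (A.8) and $E\bar\psi_{i\ell}=0$, this proves the bound on the mean.

**Second moment.** Let $\zeta_j$ and $\omega_j$ refer to the $j$th moment block. Uniformly on $\mathcal N$,
$$
|\widehat A_k/h-k|\le C(\lambda+\zeta_k/h),\qquad \|\widehat G_j\|\le C(\rho+\zeta_j).
$$
By Lemma A.2, these bounds have $L^2$ norms $O(\lambda)$ and $O(\rho)$. The difference $\widehat\pi_j-1\{j=0\}$ is a polynomial in $(\widehat A_k/h-k)_{k\ne j}$, with no constant term and degree at most one in each variable. By independence of the blocks, $\sup_{\mathcal N}\|U-\widehat G_0\|$ has $L^2$ norm $O(\rho\lambda)$.

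Put $V=\bar\psi_{i\ell}+D_i\Delta$. By (A.2) and (A.5), $\|\widehat G_0-V\|\le C(\omega_0+\epsilon^2)$. Since $\Pi$ is nonexpansive,
$$
\|R_{i\ell}\|\le\|U-V\|+\|\Pi(V)-V\|.
$$
The last term is bounded and vanishes unless $\|\bar\psi_{i\ell}\|>1/2$, which has probability $O(T^{-b})$ by Lemma A.1(a). Therefore
$$
E\bar R_{i\ell}^2\le C(\rho^2\lambda^2+E\omega_0^2+\epsilon^4+T^{-b})\le CT^{-1-\eta}.\qquad∎
$$

It remains to average over individuals. Fix $\ell$. Given the data, $(U_{i\ell}(\beta))_{i\le n}$ depends on $\beta$ only through at most $nT$ half-space indicators, which take $O((nT)^{d_\beta})$ joint values. Refine the resulting partition of $\mathcal N$ by cubes of side $1/(nT)$. This gives at most $(nT)^C$ cells, on each of which every $R_{i\ell}$ varies by at most $C/(nT)$.

Symmetrization and the sub-Gaussian maximal inequality for Rademacher sums now give
$$
\begin{aligned}
E\sup_{\mathcal N}\Big\|\frac1n\sum_i\big(\chi_{i\ell}R_{i\ell}-E[\chi_{i\ell}R_{i\ell}]\big)\Big\|
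&\le\frac{C\sqrt{\log(nT)}}{n}\Big(\sum_iE\bar R_{i\ell}^2\Big)^{1/2}+\frac C{nT}\\
&\le CT^{-\eta}\sqrt{\frac{\log(nT)}{nT}}+\frac C{nT}.
\end{aligned}
$$
If $n\le T^{2b}$, this is $o((nT)^{-1/2})$. If $n>T^{2b}$, it is $o(T^{-b})$, because $(\log x)/x$ is eventually decreasing. Adding the mean from Lemma A.3 yields, uniformly on $\mathcal N$,
$$
\Big\|\frac1n\sum_i\chi_{i\ell}R_{i\ell}(\beta)\Big\|\le C\lambda\|\Delta\|+O_p(T^{-b}+h^{r+1})+o_p((nT)^{-1/2}). \tag{A.9}
$$
Take $\chi_{i\ell}=1$ and sum over $\ell$ with weights $|I_\ell|/T$. ∎

### A.4 Proof of Theorem 4.1

By Proposition 4.1, $\check\beta$ and the points $\check\beta+\rho e_k/2$ lie in $\mathcal N$ with probability approaching one. By (A.1), $\Xi=o_p(\rho)$. Proposition 4.2 then gives $\widehat D-\bar D\to_p0$, so $\widehat\Gamma-\Gamma\to_p0$.

Put $\Delta_k=\beta^{(k)}-\beta_0$ and $\vartheta=\|I-\widehat\Gamma\bar D\|+\|\widehat\Gamma\|\Lambda=o_p(1)$. Whenever $\|\Delta_k\|\le\rho$,
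$$
\|\Delta_{k+1}+\widehat\Gamma\bar\psi\|\le\vartheta\|\Delta_k\|+\|\widehat\Gamma\|\Xi. \tag{A.10}
$$
By (F2), $\bar\psi=O_p((nT)^{-1/2})$, so $Y=\|\widehat\Gamma\|(\|\bar\psi\|+\Xi)=o_p(\rho)$. With probability approaching one, $\vartheta\le1/3$ and $Y\le\rho/2$. Induction then shows that all iterates stay in $\mathcal N$ and that $\|\Delta_k\|\le3^{-k}\rho+2Y$. At $k=\lceil\log(nT)\rceil$, this bound is at most $1/(nT)+2Y$. One more application of (A.10) proves (i).

The growth conditions in (ii) make the remainder $o_p((nT)^{-1/2})$. The vectors $\sqrt T\bar\psi_i$ are independent and centered. By Lemma A.1(a), their moments of order $2b>2$ are bounded. The eigenvalues of $\Sigma$ are bounded away from zero, so Lyapunov's theorem gives (5). ∎

### A.5 Proof of Theorem 4.2

**Hidden regimes.** Take integers $N_1\ge100$ and $N_{k+1}\ge2N_k$. For each $k$, let $Z^k$ be a stationary Markov chain on $\{0,\dots,3N_k\}$. From $0$ it moves to $1$ with probability $N_k^{-1-b}$ and otherwise stays. From $1$ it moves deterministically through $2,\dots,3N_k$ and back to $0$. Each nonzero state has stationary probability $\theta_k/N_k$, where
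$$
\theta_k=\frac{N_k^{-b}}{1+3N_k^{-b}}.
$$
Use independent chains for all $k$ and all individuals.

For $v_k\in\{1,2\}$, set $J^k_{it}=-1$ if $1\le Z^k_{it}\le v_kN_k$, and $J^k_{it}=1$ otherwise. For signs $s_i\in\{-1,1\}$, define
$$
S_{it}=s_i\prod_kJ^k_{it},\qquad \mu=\prod_k(1-2v_k\theta_k).
$$
Since $\sum_k\theta_k\le0.02$, almost surely only finitely many factors of $S_{it}$ equal $-1$, and $\mu\in[0.92,1]$. The mean of $S_{it}$ is $\mu_i=s_i\mu$.

**Observables.** Let $\kappa=\min\{\tau,1-\tau\}/18$. Choose a distribution function $F$ with an infinitely differentiable, compactly supported density, such that $F(a)=\tau+\kappa a$ for $|a|\le9$. Let the $\varepsilon_{it}$ be i.i.d. from $F$, and let the $x_{it}=z_{it}$ be i.i.d. fair signs. Take these independent of each other and of the chains. Set
$$
y_{it}=S_{it}+\frac{\varepsilon_{it}}{2+S_{it}x_{it}},
$$
and call the resulting law $P_{v,s}$. For $|a|\le2$,
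$$
P(y_{it}\le a\mid x_{it}=x)-\tau=\kappa E[(2+S_{it}x)(a-S_{it})]=\kappa(2+\mu_ix)(a-\alpha_{i0}-x\beta_0), \tag{A.11}
$$
where
$$
\alpha_{i0}=\frac{3\mu_i}{4-\mu^2}\in[-1,1],\qquad \beta_0=\frac{2(1-\mu^2)}{4-\mu^2}\in[0,0.1].
$$
The conditional quantile restriction thus holds, with a slope that does not depend on $s_i$. Regressors at other dates are independent of $(y_{it},x_{it})$, so conditioning on them changes nothing.

**Conditions (B2)–(B5).** Condition (B2) and the derivative bounds in (B3) are immediate. From (A.11), $f_i=2\kappa$ and $\delta_i=\mu_i/2$. For $\beta\in\mathcal B$, the same formula gives
$$
\alpha_i(\beta)=\alpha_{i0}-\mu_i\Delta/2,\qquad m_i(\beta)=D_i\Delta,\qquad D_i=\kappa(2-\mu^2/2)\ge3\kappa/2 .
$$
Its use is justified because $|\alpha_i(\beta)|+|\beta|<2$.

Given the regimes and regressors, the indicators $1\{u_{it}\le0\}$ are independent, with probabilities in $[\tau-9\kappa,\tau+9\kappa]$. Since $|z_{it}-\delta_i|\ge1/2$, it follows that $\Omega_i\ge\tau(1-\tau)/16$. This verifies (B2)–(B5).

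**Condition (B1).** For a stationary Markov chain, the mixing coefficient at lag $j$ is the mean total variation distance between the $j$-step law and the stationary law (Davydov 1973). By coupling, it is at most the probability that two independent stationary copies are never both at $0$ during dates $0,\dots,j$.

At date $0$, they fail to be both at $0$ with probability at most $6N_k^{-b}$. From any pair of states, both are at $0$ after $3N_k$ steps unless one of them leaves $0$ in the meantime. That also has probability at most $6N_k^{-b}\le1/2$. The coefficient of $Z^k$ is therefore at most $6N_k^{-b}2^{-\lfloor j/(3N_k)\rfloor}$.

Total variation is subadditive over independent components, and the i.i.d. components contribute nothing. Each dyadic interval $[2^l,2^{l+1})$ contains at most one of the ratios $j/N_k$. Hence the coefficient of $w_{it}$ is at most
$$
6j^{-b}\sum_k(j/N_k)^b\,2^{-\lfloor j/(3N_k)\rfloor}\le6j^{-b}\sum_{l\in\mathbb Z}2^{(l+1)b}\,2^{-\lfloor2^l/3\rfloor}=Bj^{-b},
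$$
with $B<\infty$. Thus every $P_{v,s}$ lies in $\mathcal P$, for constants that depend only on $\tau$, $b$ and $r$.

**Observational equivalence.** Give the $v_k$ and $s_i$ independent uniform priors, and let $T=N_k$. The process $J^k$ changes sign between $t$ and $t+1$ exactly when $Z^k_{t+1}\in\{1,v_kN_k+1\}$. Successive changes are at least $N_k$ dates apart, so the sample contains at most one. It occurs at any given position with probability $2\theta_k/N_k$. The law of $(J^k_{it}J^k_{i,t+1})_{1\le t<T}$ is therefore the same for $v_k=1$ and $v_k=2$.

Given the other coordinates $v_{-k}$, the same holds for $(S_{it}S_{i,t+1})_{1\le t<T}$, by independence of the chains. Under the prior, $S_{i1}$ is a fair sign independent of these products. It follows that, for every $n$,
$$
\text{the joint law of }v_{-k}\text{ and the observed panel does not depend on }v_k. \tag{A.12}
$$

The slope does depend on $v_k$. Raising $v_k$ from 1 to 2 lowers $\mu$ by at least $2(0.92)\theta_k>N_k^{-b}$. Also $d\beta_0/d\mu=-12\mu/(4-\mu^2)^2<-1$ on $[0.92,1]$. The slope therefore rises by more than $N_k^{-b}$.

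No number is within $N_k^{-b}/2$ of both slopes. By (A.12), every estimator based on $T=N_k$ dates satisfies
$$
E_{v,s}\,P_{v,s}\big(|\beta^\dagger-\beta_0|\ge N_k^{-b}/2\big)\ge1/2. \tag{A.13}
$$

**Part (i).** Taking $N_1=T$ in (A.13) gives the term $T^{-b}$. For the other term, keep the same regressor and let $y_{it}=x_{it}\beta_0+u_{it}$, with independent $N(-\Phi^{-1}(\tau),1)$ errors. These laws lie in $\mathcal P$ after relaxing its constants. The slopes $0$ and $(nT)^{-1/2}$ give panels with Kullback–Leibler divergence $1/2$, and hence total variation distance at most $1/2$. Under one of them, the error is at least $(nT)^{-1/2}/2$ with probability at least $1/4$.

**Part (ii).** Choose a subsequence $n_k$ such that $N_k=T_{n_k}$ meets the spacing conditions above and $\sqrt{n_kN_k}\,N_k^{-b}\ge c_0>0$. If the upper limit is infinite, arrange that this quantity diverges. By (A.13) and the reverse Fatou lemma, some fixed $(v,s)$ satisfies
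$$
\limsup_kP_{v,s}\big(|\beta^\dagger-\beta_0|\ge N_k^{-b}/2\big)\ge1/2 .
$$
This proves the second assertion.

For the first, suppose that (5) holds for $\beta^\dagger$ under every $P_{v,s}$. Let $\beta_k^+$ be the slope obtained by setting $v_k=2$; it is a function of $v_{-k}$. Consider the event $\{\beta^\dagger\le\beta_k^+\}$ at sample size $(n_k,N_k)$, under the prior.

Each value of $v_k$ has prior probability $1/2$, so dominated convergence also applies conditionally on it. Given $v_k=2$, the probability of the event tends to $1/2$. Given $v_k=1$, its lower limit is at least $\Phi(c_0/\sqrt C)>1/2$, because $\Sigma\le C$. By (A.12) the two probabilities are equal, a contradiction. ∎

### A.6 Proof of Theorem 5.1

With probability approaching one $\widehat\beta\in\mathcal N$. On that event, Theorem 4.1 and Lemma A.3 give
$$
\frac Tn\sum_i\|\widehat m_i(\widehat\beta)-\bar\psi_i\|^2\le CT\|\widehat\beta-\beta_0\|^2+\frac{CT}n\sum_{i,\ell}\bar R_{i\ell}^2=o_p(1).
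$$
The matrices $T\bar\psi_i\bar\psi_i'$ are independent and have bounded moments of order $b>1$. Their average is therefore $\bar\Omega+o_p(1)$. The Cauchy–Schwarz inequality gives $\widehat\Omega-\bar\Omega\to_p0$. The remaining claims follow from $\widehat\Gamma-\Gamma\to_p0$. ∎

### A.7 Proof of Theorem 5.2

We first show that $\max_iE\|\widehat Q_{i\ell}-Q_i\|^2\to0$. The stochastic orders in this step hold for each $i$, with bounds that do not depend on $i$. By (F1), (A.5) has probability $1-O(T^{-b})$ under the actual law.

By (A.3) and (A.4), $\widehat D_{i\ell}-D_i=O(h+\zeta_I/h)=o_p(1)$. By (A.2) and (A.5), $h^{-1}\widehat H_{iI}(a_1,\widetilde\beta)=\delta_i+O_p(\lambda)$. On the event (A.5), the indicators in $\widehat\psi_{it}$ and $\psi_{it}$ differ only if $|u_{it}|\le\epsilon+C\rho\|x_{it}\|$, which has probability $O(\epsilon)$. Replacing $\widehat\psi$ by $\psi$ thus changes $\widehat\Omega_{i\ell}$ by $O_p(\lambda\log T)=o_p(1)$.

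After this replacement, (F2) shows that the estimator has mean $\Omega_i+o(1)$. It also shows that each of its $O(\log T)$ sample autocovariances has variance $O(\log T/T)$. Hence $\widehat\Omega_{i\ell}-\Omega_i=o_p(1)$. The claim follows because $\widehat Q_{i\ell}$ is bounded.

Now write
$$
\widehat Q_{i\ell}\Pi(U_{i\ell})=Q_i(\bar\psi_{i\ell}+D_i\Delta)+\widehat Q_{i\ell}R_{i\ell}+(\widehat Q_{i\ell}-Q_i)D_i\Delta+(\widehat Q_{i\ell}-Q_i)\bar\psi_{i\ell},
$$
and average over $i$. The second term obeys (A.9), applied to the rescaled entries of $\widehat Q_{i\ell}$. The third is $o_p(1)\|\Delta\|$. With independent blocks, each summand of the fourth has mean zero and second moment $o(1/T)$. By (F1), dependence changes these by $O(T^{-b})$, so its average is $O(T^{-b})+o_p((nT)^{-1/2})$.

The weighted moment therefore satisfies Proposition 4.2, with $n^{-1}\sum_iQ_i\bar\psi_i$ and $\mathcal J$ in place of $\bar\psi$ and $\bar D$. The eigenvalues of $\mathcal J$ are bounded away from zero by (6). Finally, $n^{-1}\sum_iT\operatorname{Var}(Q_i\bar\psi_i)=\mathcal J$. The argument of Section A.4 gives the result. ∎
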